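# Similar Classifiers and the VC Cost of Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far a class of classifiers must be enlarged so that descent on in-sample error never stalls. For a class of VC dimension $V$ on $n\ge 2V$ inputs, with steps that change one output, VC dimension $O(V\log(n/V))$ always suffices. This order is necessary in the worst case once $V$ exceeds a constant times $\log\log n$. One infinite class of VC dimension below 30 has no such enlargement of finite VC dimension. However, if the inputs are known in advance, then the enlarged class can obey the same uniform error bound, up to a constant, as a class of VC dimension $V$.

**Key words** learning theory, Vapnik-Chervonenkis dimension, local minima, similar classifiers, generalization, partial cubes.

## 1 Introduction

A target function belongs to a known class $G$ of boolean classifiers. We see its outputs on some in-sample inputs, and we train by descent. That is, we hold one classifier at a time, and we repeatedly exchange it for a similar classifier with fewer in-sample errors. Two classifiers are similar if they have at most $r$ disagreements. Descent can stall at a local minimum. One remedy is to train in a larger class $H\supseteq G$, whose extra classifiers fill the gaps between the members of $G$.

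Bax [1] showed that similar classifiers improve VC error bounds [15], and that every separating plane has similar neighbors. He closed by observing that descent depends on such neighbors, and he suggested that their presence does not harm generalization. In his examples the neighbors are already in place. We ask what happens when they must be supplied. How large must $H$ be so that descent never stalls, whatever the starting classifier in $H$ and the target in $G$? What does the enlargement do to the error bound?

The closest earlier work concerns embedding a class in a maximum or ample class, with a view to sample compression [11, 12]. Rubinstein, Rubinstein, and Bartlett [12] show that embedding in a maximum class can double the VC dimension. Chepoi, Knauer, and Philibert [3, 4] give ample embeddings for several structured families, as well as examples in which the dimension must rise. These embeddings demand more than we do, because the added classifiers must also be able to serve as targets. There is also work on removing local minima from the parameter space of a neural network by enlarging the network [10, 13]. We know of no earlier treatment of the VC cost of descent for general classes.

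Section 2 defines descent. Section 3 shows that every class of VC dimension $V$ on $n\ge 2\max(r,V)$ inputs can be enlarged to support descent, with VC dimension at most a constant times

$$V\log\frac{n}{\max(r,V)}. \tag{1}$$

Section 4 proves a matching lower bound whenever $V\ge 40\log_2\log_2 n$. It also shows that the logarithm of the number of classifiers must increase by the same logarithmic factor. The reason is that a descending classifier can be forced to retain information about many of its past targets.

Section 5 treats bounded $V$. It gives a single class of VC dimension below 30 for which every enlargement that supports descent has infinite VC dimension. Such an enlargement has no distribution-free uniform error bound.

Section 6 returns to the setting in which the inputs are known but their partition into in-sample and test examples is random. There, the class from Section 3 has uniform error $O(\sqrt{V/n})$. The logarithm in (1) does not enter the error bound.

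## 2 Descent

A *training set* is a finite multiset of inputs, labeled by some target in $G$. We say that $H$ *supports $r$-descent for $G$* if $G\subseteq H$ and the following holds. Whenever $h\in H$ has positive error on a training set, some $h'\in H$ has lower error and disagrees with $h$ on at most $r$ of the distinct training inputs. This property is preserved when both classes are restricted to a subset of the inputs.

Suppose the input space $X$ is finite, and identify each classifier with its output pattern. A *step toward $g$* changes between 1 and $r$ outputs, each to the value given by $g$. For $G\subseteq H$, supporting $r$-descent is equivalent to the condition

$$\text{for all } g\in G \text{ and } h\in H\setminus\{g\},\ \text{ some step from } h \text{ toward } g \text{ stays in } H. \tag{2}$$

To derive (2), form a training set with one copy of each input on which $h$ is wrong and $r$ copies of every other input. A classifier that changes at most $r$ outputs, one of them a correct output, gains at least $r$ errors and repairs at most $r-1$. So any improvement is a step toward $g$. Conversely, assume (2). Take steps from $h$ toward $g$ until the first step that changes a training output. The classifier reached is the required $h'$.

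Separating planes support 1-descent for themselves. Distinct inputs define distinct hyperplanes in parameter space, and a generic segment between two cells crosses the hyperplanes that separate them one at a time. More generally, a class that satisfies (2) with $G=H$ and $r=1$ is called a partial cube. Maximum and ample classes are partial cubes [3], so our lower bounds also apply to embeddings in those classes.

We use two standard tools. Sauer's lemma [14] says that a class of VC dimension at most $W$ has at most

$$\sum_{i=0}^{W}\binom mi\le\left(\frac{em}{W}\right)^W \tag{3}$$

patterns on $m\ge W\ge1$ inputs. The Chernoff-Hoeffding bounds [9] say that a sum of independent indicators with mean $\mu$ is at least $2\mu$ with probability at most $e^{-\mu/3}$, and is at most $\mu/2$ with probability at most $e^{-\mu/8}$. Also, $m$ fair coins show fewer than $m/4$ heads with probability at most $e^{-m/8}$.

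In Sections 3, 4, and 6, $V$ and $r$ are positive integers,

$$s=\max(r,V),\qquad |X|=n\ge 2s. \tag{4}$$

## 3 Upper Bound

### 3.1 The Enlarged Class

Let $G$ be a nonempty class on $X$ with VC dimension at most $V$. Write $G_I$ for its set of patterns on $I\subseteq X$.

Split $X$ into two nearly equal parts, split each part again, and continue to depth $J=\lceil\log_2(n/s)\rceil$. A part at depth $j$ has at most $\lceil n/2^j\rceil$ inputs. So the parts at depth $J$, which we call leaves, have at most $s$ inputs.

Define a class $H_I$ on each part $I$. On a leaf with at most $V$ inputs, let $H_I$ contain all patterns. On any other leaf, let $H_I=G_I$. On a part $I$ that is split into $I'$ and $I''$, let

$$H_I=(H_{I'}\times G_{I''})\ \cup\ (G_{I'}\times H_{I''}). \tag{5}$$

By induction, $G_I\subseteq H_I$. Let $H=H_X$. (The resulting pieces of geometrically decreasing size resemble those in the logarithmic method of Bentley and Saxe [2].)

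### 3.2 The Class Supports Descent

We show by induction that $H_I$ and $G_I$ satisfy (2). On a leaf with at most $V$ inputs, any single output can be corrected. Any other leaf has at most $r$ inputs, so one step reaches the target.

Now let $I$ be split, let $g\in G_I$, and let $h\in H_I\setminus\{g\}$. By symmetry, assume $h\in H_{I'}\times G_{I''}$. If $h$ disagrees with $g$ on $I'$, take a step in $H_{I'}$. The result remains in $H_{I'}\times G_{I''}$.

Otherwise, $h$ agrees with $g$ on $I'$, so $h$ also belongs to $G_{I'}\times H_{I''}$. Take a step in $H_{I''}$. The result remains in $G_{I'}\times H_{I''}$.

### 3.3 Size and VC Dimension

For a leaf $\lambda$, let $I_j(\lambda)$ be the sibling of the part at depth $j$ on the path to $\lambda$. Expanding (5) gives

$$H=\bigcup_\lambda\ G_{I_1(\lambda)}\times\cdots\times G_{I_J(\lambda)}\times H_\lambda. \tag{6}$$

Each factor has VC dimension at most $V$. So each product has VC dimension at most $W=V(J+1)$. There are $2^J\le 2^W$ products. By (3), the number of patterns of $H$ on $5W$ inputs is at most

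$$2^W(5e)^W<2^{5W}. \tag{7}$$

Applying (3) to each factor also gives $|H|\le 2^J(en/V)^{V(J+1)}$. Since $J+1\le 3\log_2(n/s)$, we have proved the following.

**Theorem 1** *Assume (4). For every class $G$ on $X$ with VC dimension at most $V$, some class $H$ supports $r$-descent for $G$ and satisfies*

$$\mathrm{VC}(H)\le 15\,V\log_2\frac ns,\qquad \log_2|H|=O\!\left(V\log\frac ns\,\log\frac nV\right). \tag{8}$$

## 4 Lower Bound

### 4.1 Information About Past Targets

The targets will have the form $c\oplus E$. Here $c$ is a *base classifier*, $E$ is a sparse set of inputs called an *exception set*, and $c\oplus E$ is $c$ with its outputs on $E$ reversed.

Suppose $H$ satisfies (2). For each pair $(h,g)$, fix one step from $h$ toward $g$. A *run* starts at a fixed $h_0\in G$ and proceeds in stages. Stage $t$ follows the fixed steps from $h_{t-1}$ toward a target $g_t=c_t\oplus E_t$, and it stops at some $h_t\in H$. For $j\le t$, define

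$$Z_{j,t}=\{x:\ h_{j-1}(x)\ne c_j(x)=h_t(x),\ \text{ and } c_i(x)\ne c_j(x)\text{ for } j<i\le t\}. \tag{9}$$

These inputs acquired the value of $c_j$ and still have it, although every later base classifier opposes that value. We claim that

$$E_j\cap Z_{j,t}\ \subseteq\ E_{j+1}\cup\cdots\cup E_t. \tag{10}$$

Suppose $x\in E_j\cap Z_{j,t}$ lies in no later exception set. Then all of $g_j,\ldots,g_t$ agree with $h_{j-1}$ at $x$. A step never changes a correct output, so $h_t(x)=h_{j-1}(x)$. This contradicts (9).

If the exception sets have small pairwise intersections, then (10) says that $E_j$ nearly avoids $Z_{j,t}$. Few exception sets can nearly avoid a given large set. So if $Z_{j,t}$ is large, then $h_t$ carries information about $E_j$. We will keep many of these sets large at once, using stages of geometrically decreasing length. (Such stages are familiar from the chronogram method of Fredman and Saks [7].)

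### 4.2 A Random Class

Assume for now that $V\ge 240$ and $n/s\ge 2^{264}$. Set

$$u=\left\lfloor \frac V{40}\right\rfloor,\quad T=\min\left(\left\lfloor\frac{\log_2(n/s)}{24}\right\rfloor,\,2^u\right),\quad q=\left\lfloor\left(\frac nu\right)^{1/3}\right\rfloor,\quad z=\frac n{16^T}. \tag{11}$$

Then

$$u\ge6,\quad T\ge 11,\quad q\ge 256^T,\quad uq^3\le n\le uq^4,\quad z\ge \frac n{\sqrt q},\quad z\ge r. \tag{12}$$

Choose $K=100T^2$ base classifiers uniformly at random. Choose $q^u$ exception sets, placing each input in each set with probability $1/q$. All choices are independent, and we distinguish members of the two families by their indices. With positive probability, the following four properties hold together.

1. For every set $Z$ with $|Z|\ge z$ and every pattern $f$ on $Z$, fewer than $100T$ base classifiers disagree with $f$ on less than a quarter of $Z$.

2. Every exception set has at most $z$ inputs. Any two share at most $z/(2qT)$ inputs.

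3. For every set $Z$ with $|Z|\ge z$, fewer than $q^2$ exception sets meet $Z$ in at most $z/(2q)$ inputs.

4. For every set of $40u$ inputs, at most 20 exception sets contain $10u$ or more of them.

Consider property 1 for sets of size $m\ge z$. There are at most $(2en/m)^m\le e^{5Tm}$ pairs $(Z,f)$. Since $K\le e^{m/16}$, the failure probability for this size is at most

$$e^{5Tm}\left(Ke^{-m/8}\right)^{100T}\le e^{-Tm}. \tag{13}$$

Sum this over $m\ge z$.

For property 2, note that $2n/q\le z$ and $2n/q^2\le z/(2qT)$. So the failure probability is at most

$$q^ue^{-n/(3q)}+q^{2u}e^{-n/(3q^2)}\le 2q^{2u}e^{-uq/3}. \tag{14}$$

For property 3, note that $u\ln q\le z/(16q)$. So the failure probability is at most

$$2^n\left(q^ue^{-z/(8q)}\right)^{q^2}\le 2^ne^{-qz/16}\le 2^ne^{-n\sqrt q/16}. \tag{15}$$

For property 4, there are at most $q^{160u}$ sets of $40u$ inputs. A given exception set contains $10u$ inputs of a given such set with probability at most $2^{40u}q^{-10u}\le q^{-9u}$. So the failure probability is at most

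$$q^{160u}\left(q^u q^{-9u}\right)^{21}=q^{-8u}. \tag{16}$$

By (12), each of the four failure probabilities is less than $1/4$. Fix families with all four properties, and let $G$ consist of all classifiers $c\oplus E$.

By property 4, the number of patterns of the exception sets on any $40u$ inputs is at most

$$20+\sum_{i<10u}\binom{40u}{i}\le 20+2^{32.5u}\le 2^{33u}. \tag{17}$$

Also, $K\le 100\cdot4^u\le 2^{6u}$. So $G$ has at most $2^{39u}$ patterns on these inputs, and its VC dimension is less than $40u\le V$.

### 4.3 Choosing the Targets

Let $H$ support $r$-descent for $G$. Given any sequence $E_1,\ldots,E_T$ of distinct exception sets, we construct a run. Let $z_t=n/16^t$. We maintain

$$|Z_{j,t}|\ge z_t\quad\text{for } 1\le j\le t. \tag{18}$$

At the start of stage $t$, consider the $t$ sets $X,Z_{1,t-1},\ldots,Z_{t-1,t-1}$. Let $c_t$ be the first base classifier that disagrees with $h_{t-1}$ on at least a quarter of each of them. Such a classifier exists, since property 1 rules out fewer than $100T\cdot t\le K$ candidates.

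The target $g_t=c_t\oplus E_t$ disagrees with $h_{t-1}$ on at least $n/4-z\ge 2z_t$ inputs. Descend toward it, and stop as soon as at least $2z_t$ outputs have changed. At most $2z_t+r\le 3z_t$ outputs have then changed.

Every changed input outside $E_t$ belongs to $Z_{t,t}$. So $|Z_{t,t}|\ge 2z_t-z\ge z_t$.

For $j<t$, the classifier $h_{t-1}$ equals $c_j$ on $Z_{j,t-1}$. So an input of $Z_{j,t-1}$ belongs to $Z_{j,t}$ if $c_t$ disagrees with $h_{t-1}$ there and the output has not changed. Hence,

$$|Z_{j,t}|\ge \frac{z_{t-1}}4-3z_t=z_t. \tag{19}$$

This proves (18). Note that $h_t$ is determined by $E_1,\ldots,E_t$.

### 4.4 Counting the Final Classifiers

Call $(h_T,c_1,\ldots,c_T)$ the *outcome* of the run. There are at most $|H|K^T$ outcomes. We bound the number of sequences $E_1,\ldots,E_T$ with a given outcome.

Suppose $E_1,\ldots,E_{j-1}$ are known. They determine $h_{j-1}$, which together with the outcome determines $Z_{j,T}$. This set has at least $z$ inputs. By (10) and property 2,

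$$|E_j\cap Z_{j,T}|\le\sum_{t>j}|E_j\cap E_t|\le\frac z{2q}. \tag{20}$$

By property 3, there are fewer than $q^2$ possibilities for $E_j$. So each outcome arises from at most $q^{2T}$ sequences.

There are at least $(q^u/2)^T$ sequences of distinct exception sets. Since $2K\le q$ and $u\ge 6$,

$$|H|\ge\left(\frac{q^u}{2Kq^2}\right)^T\ge q^{uT/2}\ge\left(\frac nV\right)^{uT/8}. \tag{21}$$

Let $W=\max(\mathrm{VC}(H),u)$. By (3) and (12), $|H|\le (en/u)^W\le q^{5W}$. So $W\ge uT/10$. This exceeds $u$, because $T\ge 11$. Hence,

$$\mathrm{VC}(H)\ge \frac{uT}{10}. \tag{22}$$

Let

$$\Lambda=\min\left(\log_2\frac ns,\ 2^{V/40}\right). \tag{23}$$

Then $uT$ is at least a constant times $V\Lambda$.

It remains to treat $V<240$ or $n/s<2^{264}$. In these cases $\Lambda$ is bounded by a constant. Let $G$ consist of the patterns with at most $V$ ones. Every $H\supseteq G$ has VC dimension at least $V$ and size at least $(n/V)^V$. We have now proved the lower bound in all cases.

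**Theorem 2** *There is an absolute constant $\kappa>0$ with the following property. Assume (4), and define $\Lambda$ by (23). There is a class $G$ on $X$, with VC dimension at most $V$, such that every class $H$ that supports $r$-descent for $G$ satisfies*

$$\mathrm{VC}(H)\ge\kappa V\Lambda,\qquad \log_2|H|\ge\kappa V\Lambda\log_2\frac nV. \tag{24}$$

Theorems 1 and 2 together give the main result.

**Theorem 3** *Assume (4), and suppose $V\ge 40\log_2\log_2(n/s)$. In the worst case over classes $G$ of VC dimension at most $V$ on $n$ inputs, the least VC dimension of a class that supports $r$-descent for $G$ is*

$$\Theta\!\left(V\log\frac n{\max(r,V)}\right). \tag{25}$$

*In the worst case, the logarithm of the least size of such a class is*

$$\Theta\!\left(V\log\frac n{\max(r,V)}\,\log\frac nV\right). \tag{26}$$

*The implied constants are absolute.*

## 5 Classes of Bounded Dimension

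For fixed $V$, the bound on $\mathrm{VC}(H)$ in Theorem 2 does not grow with $n$, because the random base classifiers use up dimension as $T$ grows. In this section we replace them by a family of VC dimension at most 6. The runs will discard information about most stages, but they will keep it for $k$ stages. Here $k\ge 2$ is arbitrary, and we now set $T=k^2+1$.

### 5.1 Selections

Let $A_1,\ldots,A_a$ be disjoint sets of size $M$, with $1\le a\le k$. A *selection of size $m$* consists of an index $i$ and pairwise disjoint $m$-element sets

$$A_1'\subseteq A_1,\ \ldots,\ A_a'\subseteq A_a,\qquad A^*\subseteq A_i. \tag{27}$$

Its *support* is the union of these sets. A *request* consists of an index $i$, sets $U_j\subseteq A_j$ for $1\le j\le a$, and a set $U^*\subseteq A_i$, each of size at least $M/2$. A selection *fits* the request if it has the same index, $A_j'\subseteq U_j$ for all $j$, and $A^*\subseteq U^*$.

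Fix $k$ and $m$. We claim that, for large $M$, there is a family of selections such that every request is fitted and any two supports share at most two points.

The proof is a sparse random construction in the manner of Erdős [6]. Draw $\lceil M^{5/4}\rceil$ selections independently and uniformly. Two given supports share three points with probability $O(M^{-3})$. So some two do with probability $O(M^{-1/2})$.

For $M\ge 8m$, draw the points of a selection one at a time. Each falls in its requested set with conditional probability at least $1/4$. So a selection fits a given request with probability at least $p=k^{-1}4^{-(k+1)m}$. The probability that some request is not fitted is at most

$$k\,2^{(k+1)M}\exp\!\left(-pM^{5/4}\right). \tag{28}$$

Both failure probabilities go to zero, which proves the claim.

### 5.2 The Base Classifiers

Let $m_T=1$. Working backward, choose $m_t$ large enough that the claim holds for $M=m_t$ and $m=m_{t+1}$, for all $a\le k$.

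We build a tree. A node at level $t$ has a list of disjoint *blocks* of size $m_t$, each labeled 0 or 1. Their union is the support of the node. The root, at level 1, has one block $\Omega$, labeled 1. A node with $k$ blocks is a leaf. Any other node has one child for each selection in a family given by the claim. The blocks of the child are as follows.

- If $A_i$ has label 0, then the child inherits every $A_j'$, with the label of $A_j$. It also has the new block $A^*$, labeled 1.
- If $A_i$ has label 1, then the child inherits only the sets $A_j'$ for which $A_j$ has label 0, again with label 0. It also has the new block $A^*$, labeled 0. Call this child a *reset*.

Along each edge, the pair (number of 0-blocks, number of 1-blocks) increases lexicographically, and the total number of blocks increases by at most one. So every path reaches a leaf by level $T$.

For each node $v$, let $c_v$ be the classifier on $\Omega$ that outputs 1 exactly on the 1-blocks of $v$. We show that these classifiers have VC dimension at most 6.

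Suppose they shatter a set $S$ of seven points. Fix a three-point subset $S_0$. Supports shrink along edges, and the supports of siblings share at most two points. So the nodes whose supports contain $S_0$ form a path from the root. Among the other four points of $S$, let $x$ be one that leaves the support earliest along this path. (If none leaves, choose any.) Let $P$ be the initial segment of the path on which the support contains all of $S$.

Every node whose classifier outputs 1 on $S_0\cup\{x\}$ lies on $P$. These classifiers shatter the remaining three points. So there are three pairwise incomparable sets among the sets

$$\{y\in S: c_v(y)=1\},\qquad v\in P,\ c_v(x)=1. \tag{29}$$

We obtain a contradiction by covering the sets (29) with two chains.

First consider the nodes of $P$ that have no later reset on $P$. Between consecutive such nodes, no point of $S$ changes its label from 1 to 0. So their sets form a chain.

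For any other node $v$ in (29), let $w$ be the first reset after $v$ on $P$, and let $A^*$ be its new block. A point of $S$ with label 1 at $v$ still has label 1 at the parent of $w$. It lies in the support of $w$, so it lies in $A^*$. In particular, $x\in A^*$. Conversely, $A^*$ lies within a single block of $v$, and this block has label 1 because it contains $x$. So the set (29) equals $S\cap A^*$. The blocks that contain $x$ are nested along $P$, so these sets form a second chain.

### 5.3 The Class and the Runs

Let $q$ be a large prime, and let $X=\Omega\times\mathbb F_q^2$. Call $\{b\}\times\mathbb F_q^2$ the *fiber* of $b$. Extend each $c_v$ to $X$ by making it constant on fibers. The exception sets are the empty set and the sets $\Omega\times\ell$, where $\ell$ is one of the $q^2$ nonvertical lines. They have VC dimension at most 2.

Let $G^{(k)}$ consist of all classifiers $c_v\oplus E$. It contains the zero classifier, since the children of the root are resets. By (3), the number of its patterns on 30 inputs is at most

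$$\sum_{i=0}^6\binom{30}i\cdot\sum_{i=0}^2\binom{30}i=768212\cdot 466<2^{30}. \tag{30}$$

So its VC dimension is less than 30.

Let $H$ support $k$-descent for $G^{(k)}$. Put $\alpha_t=q^2/4^t$, and take $q$ large enough that $\alpha_T\ge 2Tq$. Given distinct lines $\ell_1,\ldots,\ell_T$, we construct a run with $h_0=0$ and $E_t=\Omega\times\ell_t$. The base classifiers are $c_t=c_{v_t}$, where $v_1,v_2,\ldots$ is a path from the root.

At the start of stage $t$, each point $b$ in the support of $v_t$ has a subset $Y_b$ of its fiber with

$$|Y_b|\ge 4\alpha_t,\qquad h_{t-1}\ne c_t\ \text{ everywhere on } Y_b. \tag{31}$$

For $t=1$, take the whole fiber.

If $v_t$ is not a leaf, descend toward $c_t\oplus E_t$. Say that $b$ has *moved* once at least $\alpha_t$ outputs in $Y_b$ have changed during this stage. Every $b$ would have moved by the time the target is reached, since $E_t$ has only $q$ inputs in each fiber. Stop after the first step at which at least half of some block $A_i$ has moved.

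Let $U^*$ be the moved points of $A_i$. For each block $A_j$, let $U_j$ be its points that had not moved before the last step. These sets form a request. Let $v_{t+1}$ be a child whose selection fits it. Break all ties by a fixed rule, so that $h_t$ and $v_{t+1}$ are determined by $\ell_1,\ldots,\ell_t$.

For $b$ in an inherited block, at most $\alpha_t+k\le 2\alpha_t$ outputs in $Y_b$ have changed. Replace $Y_b$ by its unchanged part. For $b$ in the new block, replace $Y_b$ by its changed part, and recall that the label of $b$ has been reversed. In both cases at least $\alpha_t=4\alpha_{t+1}$ inputs remain, and (31) holds for stage $t+1$.

The run ends after $\tau<T$ stages, when $v_{\tau+1}$ is a leaf. The root block is not inherited. So each of the $k$ blocks of the leaf descends by inheritance from the new block of some stage $j$, and these $k$ stages are distinct. Call them the *recorded* stages.

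Let $b$ lie in the leaf block that belongs to a recorded stage $j$. The outputs on the final set $Y_b$ changed to the value of $c_j$ in stage $j$ and did not change afterward. Every later base classifier has the opposite value at $b$. Hence,

$$Y_b\subseteq Z_{j,\tau},\qquad |Y_b|\ge\alpha_T. \tag{32}$$

### 5.4 Counting

Now let the outcome of a run be the pair $(h_\tau,v_{\tau+1})$. The leaf determines $\tau$, the base classifiers, and the recorded stages. For each recorded stage, fix a point $b$ in the corresponding block of the leaf.

Suppose the outcome and $\ell_1,\ldots,\ell_{j-1}$ are known, where $j$ is recorded. Then $Z_{j,\tau}$ is known. Let $Q\subseteq\mathbb F_q^2$ be its part in the fiber of $b$. By (32), $|Q|\ge\alpha_T$. Distinct lines share at most one point, so (10) gives $|\ell_j\cap Q|\le T$.

For a random nonvertical line $\ell$, the number $|\ell\cap Q|$ is a sum of $q$ pairwise independent indicators, one for each first coordinate. Its mean is $\mu=|Q|/q\ge q/4^T\ge 2T$, and its variance is at most $\mu$. By Chebyshev's inequality,

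$$\Pr\{|\ell\cap Q|\le T\}\le\frac4\mu\le\frac{4^{T+1}}q. \tag{33}$$

So there are at most $4^{T+1}q$ possibilities for $\ell_j$. Each outcome therefore arises from at most $(q^2)^{T-k}(4^{T+1}q)^k$ sequences of lines.

There are at least $(q^2/2)^T$ sequences of distinct lines, and the number of leaves does not depend on $q$. Thus, for some $\gamma>0$ that depends only on $k$,

$$\gamma\,q^k\le|H|\le\left(|\Omega|q^2+1\right)^{\mathrm{VC}(H)}. \tag{34}$$

Fix $q$ so large that (34) forces $\mathrm{VC}(H)\ge k/2$.

Finally, place the classes $G^{(2)},G^{(3)},\ldots$ on disjoint input spaces. Extend each classifier by zero to the other spaces, and let $G$ be the union. A shattered set lies within one of the spaces, since some classifier outputs 1 on all of it. The restriction of $G$ to the $k$th space is $G^{(k)}$. So $\mathrm{VC}(G)<30$. A class that supports $r$-descent for $G$ restricts to one that supports $k$-descent for $G^{(k)}$, for every $k\ge \max(r,2)$. This proves the following.

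**Theorem 4** *There is a class $G$ on a countable input space, with VC dimension less than 30, such that for every $r$, every class that supports $r$-descent for $G$ has infinite VC dimension.*

## 6 Application to Error Bounds

Let $\nu$ and $\nu'$ denote in-sample and test error rates. For the class in Theorem 4, no enlargement that supports descent has a distribution-free uniform bound on $\nu'-\nu$. To see this, draw the inputs uniformly from a very large shattered set. With high probability they are distinct, and then some classifier has $\nu=0$ and $\nu'=1$.

Now suppose that the $n$ inputs are known in advance, with $n$ even, and that a uniformly random half of them are in-sample. Treat repeated inputs as distinct. Build the class $H$ of Section 3 without reference to the outputs or the partition. We bound its error using central classifiers, as in Theorem 3 of [1], but at all scales at once.

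### 6.1 Central Classifiers

Haussler [8] proved the following. For $0<\eta\le1$, a class of VC dimension at most $V$ on a finite set has at most $e(V+1)(2e/\eta)^V$ central classifiers such that every member disagrees with one of them on at most a fraction $\eta$ of the inputs.

Let $j=\min(J,\lceil\log_2(4/\eta)\rceil)$, and consider a classifier in the term of (6) with leaf $\lambda$. Specify the part at depth $j$ on the path to $\lambda$, in one of $2^j$ ways. This determines $I_1(\lambda),\ldots,I_j(\lambda)$. On each of these parts, use Haussler's theorem with $\eta/2$.

If $j=J$, use the theorem on the leaf as well. If $j<J$, then the remaining part has at most $\lceil n/2^j\rceil\le 2n/2^j\le\eta n/2$ inputs, and we use the zero pattern there.

So $H$ is covered, within $\eta n$ disagreements, by $S(\eta)$ central classifiers, where

$$S(\eta)\le 2^j\left(e(V+1)(4e/\eta)^V\right)^{j+1},\qquad \ln S(\eta)=O\!\left(V\ln^2\frac e\eta\right). \tag{35}$$

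This bound does not depend on $n$.

### 6.2 The Uniform Bound

We use Dudley's inequality [5] in the following form (see [16], Theorem 8.1.6). Let $A$ be a finite set of vectors of Euclidean length at most $R$, and suppose that $N(y)$ balls of radius $y$ cover $A$. For independent fair signs $\sigma_i$, with probability at least $1-\delta$,

$$\max_{\mathbf a\in A}\Big|\sum_i\sigma_ia_i\Big|\le C_0\left(\int_0^R\sqrt{\ln N(y)}\,dy+R\sqrt{\ln(2/\delta)}\right), \tag{36}$$

where $C_0$ is an absolute constant.

Generate the partition by grouping the inputs into random pairs $(x_i,x_i')$ and letting $\sigma_i$ decide which member of pair $i$ is a test input. Condition on the pairs. Let $\mathrm{err}_h(x)$ be 1 if $h$ is wrong at $x$, and 0 otherwise. Then

$$\nu'-\nu=\sum_{i=1}^{n/2}\sigma_ia_i(h),\qquad a_i(h)=\frac2n\left(\mathrm{err}_h(x_i)-\mathrm{err}_h(x_i')\right). \tag{37}$$

These vectors have length at most $R=\sqrt{2/n}$. Classifiers with at most $\eta n$ disagreements give vectors at distance at most $\sqrt{8\eta/n}$. So we may take $N(y)=S(ny^2/8)$. By (35),

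$$\int_0^R\sqrt{\ln N(y)}\,dy=\sqrt{\frac8n}\int_0^{1/2}\sqrt{\ln S(w^2)}\,dw=O\!\left(\sqrt{\frac Vn}\right). \tag{38}$$

The resulting bound is the same for every pairing, so the conditioning can be removed.

**Theorem 5** *There is an absolute constant $C$ with the following property. Assume (4), with $n$ even, and let $H$ be the class constructed for Theorem 1. Let a uniformly random half of the inputs be in-sample. Then for every target function, whether or not it belongs to $G$, and every $0<\delta<1$,*

$$\Pr\left\{\forall h\in H:\ |\nu'-\nu|\le C\sqrt{\frac{V+\ln(1/\delta)}n}\right\}\ge1-\delta. \tag{39}$$

## 7 Discussion

The results give two answers to the question of whether the classifiers needed for descent harm generalization. If they must be chosen for the whole input space, then they can destroy every uniform bound. If they may be chosen for the inputs at hand, then in the worst case they still multiply the VC dimension by a logarithm, but the uniform error remains $O(\sqrt{V/n})$. In this second setting, Bax's suggestion holds for every class of finite VC dimension.

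Theorem 3 does not cover $V<40\log_2\log_2(n/s)$. For fixed $V\ge 29$ and fixed $r$, we have shown that the worst-case dimension is unbounded and is $O(\log n)$. We have not determined its rate of growth. We have also made no attempt to reduce the constant 30 in Theorem 4.

The lower bounds use the fact that a step never spoils a correct output. For $r=1$ this is automatic. For larger $r$ it follows from the requirement that descent work on every training multiset. If only the unweighted error on one fixed training set must decrease, then a step may repair two outputs and spoil a third, and this may erase the information used in Section 4.1. Whether such steps can remove the logarithm is open.
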